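# Exact variable selection with arbitrary and possibly wrong prior information

Claude

*Autonomous unpublished manuscript*

Prior knowledge in a regression often says that each of certain groups of predictors contains a relevant variable. We determine how much such knowledge can help exact variable selection in the Gaussian linear model, and what it costs to guard against its being wrong. Any prior information of this kind, overlapping groups included, defines a family of candidate supports. To every family we attach a number, its "exchange width," given by an entropy integral over random pairs of its members. For an orthonormal design, the smallest signal strength that permits exact selection equals this number up to a universal additive constant. For nearly isometric designs, there is an additional factor close to one. Earlier bounds for general families differ by a factor of two. We also show that one selector attains the threshold, to first order, for every number of wrong claims at once. Finally, we evaluate the threshold for disjoint groups with wrong claims, and for a system of overlapping groups in which it is determined by errors of intermediate size.

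Keywords and phrases: Exact recovery, Minimax threshold, Prior-informative group, Spread measure, Structured sparsity.

## 1. INTRODUCTION

Predictors often come in groups, such as the variants of a gene or the genes of a pathway. Group lasso [23] and group bridge [10] use this structure for variable selection, and prior lasso [12] uses earlier findings about single variables. An earlier finding may also concern a whole group: a gene is known to affect a disease, but the responsible variants are not. Li, Mei and Jiang [15] called such a group prior-informative and proposed prior group bridge, which keeps at least one of its variables.

Their work raises two questions. The first is how much the information can help. Their theory has a fixed number of predictors and gives the same oracle property with or without the information, so the gain appears only in their numerical studies. The second question, which they left open, is how to allow for information that may be wrong.

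A natural measure of the gain is the smallest signal strength at which some method selects exactly the relevant variables. Consider an orthonormal design with unit noise and $s$ relevant variables among $p$. Without prior information, this threshold is $\sqrt{2\log p}+\sqrt{2\log s}$ to first order [5]. Sharp thresholds have been found for several other structures by arguments specific to each, including orthogonal signals [9], submatrices [4], and Hamiltonian cycles [3]. Prior-informative groups cannot be treated one structure at a time, because overlapping groups can describe every family of supports of a given size.

For general families, the closest result we know is that of Krishnamurthy [13]. It compares a union bound with Fano's inequality, and leaves a factor of two in signal strength, or four in sample size. Huang, Zhang and Metaxas [11] gave estimation bounds for general families, up to constant factors. Lee et al. [14] found a sharp formula for the limiting mean squared error in recovering a subgraph planted at a uniformly random location. That is a Bayesian problem of partial recovery, with a symmetry that a general family lacks.

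We give the minimax threshold of exact selection for every family, with no assumption on its symmetry, its size, or the dimension. For an orthonormal design, the error in the formula is a universal additive constant. There are two main steps. The first reduces the selection problem to a Gaussian width of exchangeable pairs of supports. The second computes that width by an entropy integral with leading constant one.

Section 2 defines the exchange width. Section 3 states the threshold theorem and treats wrong information. Section 4 evaluates the threshold for prior-informative groups, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. EXCHANGE WIDTH

### 2.1 Prior information as a family of supports

Suppose that

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix. The prior information is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,p\}$ that contains the support of $\beta$. We assume that, for some $\delta\in[0,1/2]$,

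$$(1-\delta)\|b\|^2\le\|Xb\|^2\le(1+\delta)\|b\|^2\tag{2}$$

whenever $b$ is supported on a union of two members of $\mathcal F$. Here $\|\cdot\|$ is the Euclidean norm. An orthonormal design has $\delta=0$. For standardized covariates and noise level $\sigma$, our $\beta$ is $\sqrt n/\sigma$ times the usual coefficient vector.

For $\mu>0$, let $\mathcal B(\mathcal F,\mu)$ consist of the vectors with support in $\mathcal F$ whose nonzero entries have absolute value at least $\mu$. The minimax selection error is

$$e(\mathcal F,\mu)=\inf_{\hat S}\ \sup_{\beta\in\mathcal B(\mathcal F,\mu)}P_\beta\{\hat S\ne\operatorname{supp}(\beta)\},$$

where $\hat S$ ranges over all selectors, possibly randomized.

Let $A_1,\dots,A_J$ be prior-informative groups, which may overlap. If at most $s$ variables are relevant and at most $w$ of the claims are wrong, the family is

$$\mathcal F_w=\{S:\ |S|\le s,\ S\cap A_j=\emptyset\text{ for at most }w\text{ indices }j\}.\tag{3}$$

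Every family of sets of size $s<p$ has the form $\mathcal F_0$. It suffices to take as groups the complements of all the sets of size at most $s$ that are not in the family.

### 2.2 The width of a random set

Let $\Delta$ be a random subset of $\{1,\dots,p\}$ of fixed size $d$, and let $H$ denote Shannon entropy in natural units. Suppose that we describe a part $U$ of $\Delta$ and pay $\lambda$ for each element left out. The least total cost is

$$\Psi(\lambda)=\min_U\{H(U)+\lambda E|\Delta\setminus U|\},\tag{4}$$

where $U$ ranges over the functions of $\Delta$ with $U\subseteq\Delta$. Define the width of $\Delta$ by

$$W(\Delta)=\int_0^\infty\Psi(u^2/2)\,\frac{du}{u^2}.\tag{5}$$

We will repeatedly use the identity

$$\int_0^\infty\min(u^2/2,\,a)\,\frac{du}{u^2}=\sqrt{2a},\qquad a\ge0.\tag{6}$$

For example, $\Psi(\lambda)\le\min\{\lambda d,H(\Delta)\}$ gives $W(\Delta)\le\sqrt{2dH(\Delta)}$, the value suggested by a union bound. The width is smaller when some elements of $\Delta$ are much cheaper to describe than others. The next result shows that it measures the Gaussian noise that $\Delta$ can collect.

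**Theorem 1.** *Let $Z\sim N(0,I_p)$. Then*

$$W(\Delta)-5d\ \le\ \sup E\sum_{i\in\Delta}Z_i\ \le\ W(\Delta)+2d,$$

*where the supremum is over all couplings of $Z$ and $\Delta$.*

The supremum is Fernique's functional from the theory of Gaussian processes. Majorizing measures [20] and rate-distortion integrals [16] determine such quantities up to constant factors, as do the covering results of Park and Pham [19] for selector processes. A sharp threshold requires the leading constant. For tree-structured sets, (5) corresponds to the ground-state formula of the generalized random energy model [6].

### 2.3 Exchangeable pairs of supports

An *exchange of size $d\ge1$* in $\mathcal F$ is a random pair $(S,S')$ of members of $\mathcal F$ with two properties: $(S,S')$ has the same law as $(S',S)$, and the symmetric difference $\Delta=S\triangle S'$ always has $d$ elements.

Let $W(\Delta\mid S)$ be the width of the conditional law of $\Delta$, averaged over $S$. Equivalently, it is given by (4) and (5) with $H(U\mid S)$ in place of $H(U)$, and with $U$ a function of $(S,S')$. The *exchange width* of $\mathcal F$ is

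$$T(\mathcal F)=\sup\frac{2\,W(\Delta\mid S)}{d},\tag{7}$$

where the supremum is over exchanges of all sizes. We put $T(\mathcal F)=0$ if $\mathcal F$ has one member. The exchange width depends only on the set system and increases with it.

Two observations help to evaluate it. For a lower bound, suppose that there are numbers $\ell_i=\ell_i(S)\ge0$ such that

$$P(R\subseteq\Delta\mid S)\le\exp\Big(-\sum_{i\in R}\ell_i\Big)\quad\text{for every set }R.$$

Then $H(U\mid S)\ge E\sum_{i\in U}\ell_i$, so $\Psi(\lambda)\ge E\sum_{i\in\Delta}\min(\lambda,\ell_i)$. By (6),

$$W(\Delta\mid S)\ge E\sum_{i\in\Delta}\sqrt{2\ell_i}.\tag{8}$$

For an upper bound, any way of describing parts of $\Delta$ can be inserted in (4). Suppose that one element costs $x$ to describe, and a second costs $y$ once the first is known. Their contribution to (5) is

$$G(x,y)=\int_0^\infty\min\Big(u^2,\ x+\frac{u^2}2,\ x+y\Big)\frac{du}{u^2}=\begin{cases}\sqrt{2x}+\sqrt{2y},&x\le y,\\ 2\sqrt{x+y},&x>y.\end{cases}\tag{9}$$

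## 3. THE SELECTION THRESHOLD

### 3.1 Main result

**Theorem 2.** *Let $\mathcal F$ be any nonempty family of supports, let $T=T(\mathcal F)$, and assume (2). For all $\mu>0$ and $x\ge0$,*

*(a) if $\mu\ge(1+9\delta)(T+4+x)$, then $e(\mathcal F,\mu)\le2\exp(-x^2/8)$;*

*(b) if $\mu\le(1-2\delta)T-10-x$, then $e(\mathcal F,\mu)\ge1-\exp(-x^2/8)$.*

For an orthonormal design, the minimax error thus falls from nearly one to nearly zero in a window of bounded length around $T(\mathcal F)$. A window of constant length is already needed to locate one signal among $p$ coordinates. Part (b) applies to every method, including prior group bridge under any tuning. It holds even if all the nonzero coefficients are known to equal $\mu$.

Exchangeability enters for the following reason. A support with many close competitors need not be hard to recover, since a selector can favor it. The favor is granted at the expense of the competitors, and over an exchangeable pair these advantages cancel.

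The theorem also gives a sample size. Suppose that the raw covariates are independent standard normal variables, the noise level is $\sigma$, and the nonzero raw coefficients are at least $b$ in absolute value. Let $s$ be the largest support size, and suppose that $(s+\log|\mathcal F|)/n\to0$ and $T(\mathcal F)\to\infty$. Standard singular value bounds [22] and a union bound give (2) with $\delta\to0$ in probability. Conditionally on the design, exact selection therefore has a sharp threshold at

$$n=\sigma^2\,T(\mathcal F)^2/b^2 .$$

### 3.2 Possibly wrong information

Applied to (3), Theorem 2 gives the threshold when a bound $w$ on the number of wrong claims is known. In practice it is unknown, and so is the signal strength. The next result shows that neither is needed.

**Theorem 3.** *Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_J$ be any nested nonempty families, and assume (2) for $\mathcal F_J$. For $\eta\in(0,1/2]$ and $\alpha\in(0,1)$, there is a single selector $\hat S$ such that $P_\beta\{\hat S\ne\operatorname{supp}(\beta)\}\le\alpha$ for every $w$ and every $\beta\in\mathcal B(\mathcal F_w,\mu_w)$, where*

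$$\mu_w=(1+\eta)^2(1+9\delta)\Big\{T(\mathcal F_w)+\frac{12}{\eta^2\sqrt\alpha}\Big\}.$$

Suppose that the thresholds diverge and $\delta\to0$, and let $\eta$ and $\alpha$ tend to zero slowly. Then $\mu_w\sim T(\mathcal F_w)$, which is optimal by Theorem 2(b). For the families (3), the selector obtains the full benefit of the claims when they are right. When any number of them may be wrong, it does as well as the best method that ignores them. To first order, there is no trade-off between using the information and being protected against it.

## 4. PRIOR-INFORMATIVE GROUPS

### 4.1 Disjoint groups

Let $A_1,\dots,A_J$ be disjoint groups of size $m\ge2$, which need not cover all $p$ variables. Let $h(S)$ be the number of groups that $S$ meets, and put

$$\mathcal F_{w,r}=\{S:\ J-h(S)\le w,\ \ |S|-h(S)\le r\}.$$

Each correct claim accounts for one relevant variable. Thus $w$ bounds the number of wrong claims, and $r$ bounds the number of relevant variables that are not accounted for.

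**Theorem 4.** *Let $0\le w\le J/2$ and $0\le r\le p/4$ be integers. Up to a universal additive constant, $T(\mathcal F_{w,r})$ equals $\max(T_1,T_2,T_3)$, where*

$$\begin{aligned}T_1&=G(\log J,\log m),\\ T_2&=\sqrt{2\log J}+\sqrt{2\log(wm)},\\ T_3&=\sqrt{2\log r}+\sqrt{2\log p}.\end{aligned}$$

*Here $T_2$ is omitted if $w=0$, and $T_3$ is omitted if $r=0$.*

The three terms correspond to choosing the wrong variable within a group, mistaking an empty group for an occupied one, and misplacing a variable that no claim accounts for. The first agrees with the classical error exponent for orthogonal signals [9].

If $r=0$, the total number of predictors plays no role. If $r\ge1$, the term $\sqrt{2\log p}$ returns, but it is paired with $r$ instead of the total number of relevant variables. Many wrong claims can be harmless. For bounded $m$, as many as $J^{(\sqrt2-1)^2}\approx J^{0.17}$ of them change the threshold by only a bounded amount.

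### 4.2 Overlapping groups

Suppose that the variables are the cells of the array $\{1,\dots,N\}^q$, such as the interactions of $q$ factors with $N$ levels each. For every level of every factor, the cells at that level form a prior-informative group. Let $\mathcal M_{N,q}$ be the family of supports of size at most $N$ that meet all these $qN$ groups.

**Theorem 5.** *There is a universal constant $C$ such that, for $N,q\ge2$ and $p=N^q$,*

$$\big|T(\mathcal M_{N,q})-\sqrt{2\log p}\big|\le C\sqrt q.$$

For fixed $q$, the claims remove exactly the term $\sqrt{2\log N}$ from the threshold without prior information. For $q=2$, the value agrees with the threshold for planted matchings [7].

For $q\ge3$, neither local nor global errors determine the threshold. The proof shows that exchanges of bounded size contribute at most $2\sqrt{\log N}+O(1)$, and those of size proportional to $N$ at most $\sqrt{2(q-1)\log N}+O(1)$. The larger value $\sqrt{2q\log N}$ comes from replacing about $N^{1-1/q}$ variables at once.

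## 5. DISCUSSION

For exact selection, the value of prior information is the amount by which it lowers the exchange width. This holds for every system of prior-informative groups, and to first order the value can be realized without knowing how many claims are right.

The results have several limitations. The noise is Gaussian with known variance, and condition (2) excludes strong correlations among the variables of competing supports. When $T(\mathcal F)$ is bounded, as it can be for very rigid families, Theorem 2 says only that the threshold is bounded. The selector in Theorem 2(a) comes from a minimax argument, and we make no claim that it, or $T(\mathcal F)$, can be computed efficiently in general. Strongly correlated designs, generalized linear models, and selection at the group level only remain open.

## APPENDIX

### Proof of Theorem 1

We begin with two lemmas. The first contains the upper bound, in the more general form needed for Theorem 2.

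**Lemma 6.** *Let $S$ take finitely many values, and let $Z$ be a centered Gaussian vector independent of $S$. Let $\mathcal E$ be an event of probability $e^{-L}>0$. Suppose that on $\mathcal E$ the random set $\Delta$ has size $d$, and that each of its possible values $D$ satisfies $\operatorname{Cov}(Z_D)\preceq I$. Write a tilde for quantities computed conditionally on $\mathcal E$. Then*

$$\tilde E\sum_{i\in\Delta}|Z_i|\le\tilde W(\Delta\mid S)+2d+\sqrt{2dL}.$$

*Proof.* Put $g(z)=(|z|-1)_+$. If $\xi$ is standard normal with density $\phi$, then

$$Ee^{g(\xi)^2/2}=P(|\xi|\le1)+2\phi(1)<e^{1/2}.$$

For a subset $R$ of a possible value of $\Delta$, let $F_R(z)=\exp\{\sum_{i\in R}g(z_i)^2/2\}$. This function is convex, and adding an independent centered Gaussian vector to $Z_R$ makes its covariance equal to $I$. Jensen's inequality therefore gives $EF_R(Z)\le e^{d/2}$.

Let $U\subseteq\Delta$ be a function of $(S,\Delta)$. Put $f(R\mid s)=\tilde P(U=R\mid S=s)$, with $f=0$ if $\tilde P(S=s)=0$, and let $M=\sum_Rf(R\mid S)F_R(Z)$. By independence, $EM\le e^{d/2}$. Hence $\tilde E\log M\le\log\tilde EM\le d/2+L$. Since $M\ge f(U\mid S)F_U(Z)$,

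$$\tilde E\sum_{i\in U}g(Z_i)^2/2\le\tilde H(U\mid S)+d/2+L.$$

Choose $U$ to attain $\tilde\Psi(\lambda)$. Then

$$\tilde E\sum_{i\in\Delta}\min\{g(Z_i)^2/2,\lambda\}\le\min\{\lambda d,\ \tilde\Psi(\lambda)+d/2+L\}\le\tilde\Psi(\lambda)+\min\{\lambda d,\ d/2+L\}.$$

Put $\lambda=u^2/2$ and integrate against $du/u^2$. By (6),

$$\tilde E\sum_{i\in\Delta}g(Z_i)\le\tilde W(\Delta\mid S)+\sqrt{d^2+2dL}.$$

The lemma follows from $|z|\le g(z)+1$. □

The second lemma is one round of the spread lemma of [2, 8]. Its proof by resampling follows Tao [21] and Mossel et al. [17]. A $\rho$-random set contains each element independently with probability $\rho$.

**Lemma 7.** *Let $B$ be a random subset of a finite set, with $P(R\subseteq B)\le\kappa^{-|R|}$ for every $R$. If $0<\rho<1$ and $\rho\kappa>1$, then $B$ can be coupled with a $\rho$-random set $\Gamma$ so that*

$$E|B\setminus\Gamma|\le\frac{\log2}{\log(\rho\kappa)}\,E|B|.$$

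*Proof.* Let $\nu$ be the law of $B$ and $P_0$ that of $\Gamma$. Take $B$ and $\Gamma$ independent, put $V=B\cup\Gamma$, and draw $B'$ afresh from the conditional law of $B$ given $V$. Then $B'$ has law $\nu$, and $B'\setminus\Gamma\subseteq B\cap B'$. We show that $(B',\Gamma)$ is the required coupling.

The law of $V$ is $P_0(V)\Lambda(V)$, where $\Lambda(V)=\sum_{B\subseteq V}\nu(B)\rho^{-|B|}$. On triples with $B\cup B'\subseteq V$, the law of $(B,B',V)$ is

$$P=\nu(B)\nu(B')\rho^{-|B|-|B'|}P_0(V)/\Lambda(V).$$

On the same triples, define the measure

$$Q=\nu(B)\nu(B')\,2^{-|B|}\kappa^{|B\cap B'|}\rho^{-|B\cup B'|}P_0(V).$$

Summing over $V$ removes the last two factors. Moreover,

$$\sum_{B'}\nu(B')\kappa^{|B\cap B'|}\le\sum_{R\subseteq B}\kappa^{|R|}\,\nu\{B':R\subseteq B'\}\le2^{|B|}.$$

Thus $Q$ has mass at most one, and Jensen's inequality gives

$$0\ge E\log(Q/P)=\log(\rho\kappa)\,E|B\cap B'|-(\log2)E|B|+E\log\Lambda(V).$$

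The last term is a Kullback–Leibler divergence, so it is nonnegative. □

The upper bound in Theorem 1 is Lemma 6 with $S$ constant and $L=0$. For the lower bound, we split $\Delta$ into layers to which Lemma 7 applies. The layers are an entropy analogue of the onion decomposition of a graph in [14].

*Step 1: the layers.* Put $\lambda_j=j^2/2$. There are finitely many choices of $U$ in (4), so $U=\Delta$ is optimal at $\lambda_K$ for some large $K$. Put $D_K=\Delta$. For $j=K-1,\dots,1$, let $D_j$ minimize

$$H(U)+\lambda_jE|D_{j+1}\setminus U|$$

over the functions $U$ of $D_{j+1}$ with $U\subseteq D_{j+1}$. Put $D_0=\emptyset$. For $0\le j<K$, let $B_j=D_{j+1}\setminus D_j$ and $b_j=E|B_j|$, so that $\sum_jb_j=d$.

The set $D_j$ is a competitor in the minimization that defines $D_{j+1}$. Hence $H(D_{j+1})\le H(D_j)+\lambda_{j+1}b_j$. Given $\lambda$, use $U=D_k$ in (4), where $k\le K$ is the largest index with $\lambda_k\le\lambda$. This gives $\Psi(\lambda)\le\sum_jb_j\min(\lambda,\lambda_{j+1})$. By (6),

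$$W(\Delta)\le\sum_j(j+1)b_j.\tag{A.1}$$

*Step 2: each layer is spread.* Fix $j\ge1$, a possible value $D$ of $D_j$, and a nonempty set $R$ with $\theta=P(R\subseteq B_j\mid D_j=D)>0$. Modify $D_j$ by adding $R$ to it on the event $\{D_j=D,\ R\subseteq B_j\}$.

The entropy rises by at most $P(D_j=D)$ times the binary entropy of $\theta$, and the latter is at most $\theta\log(e/\theta)$. The charge for omitted elements falls by $P(D_j=D)\,\theta\lambda_j|R|$. Optimality gives $\log(e/\theta)\ge\lambda_j|R|$. Therefore

$$P(R\subseteq B_j\mid D_j=D)\le\kappa_j^{-|R|},\qquad\kappa_j=e^{\lambda_j-1}.\tag{A.2}$$

*Step 3: covering the layers.* For $4\le j<K$, let $\rho_j=P(j-3<\xi\le j-2)$. Since $\rho_j\ge\phi(j-2)$, we have $\log(\rho_j\kappa_j)\ge2j-4$. Take independent $\rho_j$-random sets $\Gamma_j$.

We now generate $D_1,\dots,D_K$ in increasing order. For $j\le3$, draw $B_j$ from its conditional law given $D_j$. For $j\ge4$, apply Lemma 7 to that conditional law, using (A.2), and draw $B_j$ given $\Gamma_j$ according to the resulting coupling. The set $\Gamma_j$ is independent of $D_j$. By induction, each $D_j$ has its original law, and so does $\Delta=D_K$. Furthermore,

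$$E|B_j\setminus\Gamma_j|\le\frac{b_j\log2}{2j-4},\qquad j\ge4.$$

Let $\zeta_i$ be the largest value of $j-3$ for which $i\in\Gamma_j$, or zero if there is none. The last bound gives $E\sum_{i\in B_j}\zeta_i\ge(j-7/2)b_j$ for $j\ge4$, and this inequality is trivial for $j\le3$. By (A.1),

$$E\sum_{i\in\Delta}\zeta_i\ge W(\Delta)-9d/2.\tag{A.3}$$

*Step 4: the Gaussian vector.* The $\zeta_i$ are independent. For integers $t\ge1$, we have $P(\zeta_i\ge t)\le\sum_{j\ge t+3}\rho_j\le P(\xi>t)$. Thus $\zeta_i$ is stochastically smaller than $\xi_+$. Using fresh randomness for each $i$, generate from $\zeta_i$ a standard normal $Z_i$ with $(Z_i)_+\ge\zeta_i$. Then $Z\sim N(0,I_p)$.

If $\zeta_i\ge1$, then $Z_i\ge\zeta_i$. Otherwise we use

$$E(Z_i\mid\zeta_i=0)\ge-\phi(0)/P(\xi\le1)>-1/2.$$

Hence $E(Z_i\mid\zeta,\Delta)\ge\zeta_i-1/2$. Together with (A.3), this proves the lower bound. □

### Proof of Theorem 2

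*Part (a).* The randomized selectors with values in $\mathcal F$ form a convex, weak-star compact set, on which each error probability is affine and continuous. By the minimax theorem, $e(\mathcal F,\mu)$ is attained and equals the supremum of the Bayes errors over finitely supported priors on $\mathcal B(\mathcal F,\mu)$.

Fix such a prior. Draw $\beta$ from it and $Y$ from (1), and then draw $\beta'$ from the posterior given $Y$. The law of $(\beta,\beta',Y)$ is symmetric in $\beta$ and $\beta'$. Let $S$ and $S'$ be their supports, and let $\Delta=S\triangle S'$. Since $S'$ is a selector, the Bayes error is at most $\sum_{d\ge1}P(|\Delta|=d)$.

Fix $d$ with $P(|\Delta|=d)=e^{-L}>0$, and use a tilde for conditioning on this event. Conditionally, $(S,S')$ is an exchange of size $d$. Hence $\tilde W(\Delta\mid S)\le Td/2$.

Let $a_i=\operatorname{sign}(\beta_i'-\beta_i)$ for $i\in\Delta$ and $a_i=0$ otherwise. With $V=S\cup S'$, put

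$$v=X_V(X_V^\top X_V)^{-1}a_V.$$

Let $\varepsilon'=Y-X\beta'$. Then

$$v^\top\varepsilon-v^\top\varepsilon'=v^\top X(\beta'-\beta)=\sum_{i\in\Delta}|\beta_i'-\beta_i|\ge\mu d.$$

Interchanging $\beta$ and $\beta'$ changes $v$ to $-v$ and $\varepsilon$ to $\varepsilon'$. Consequently,

$$\tilde E\,v^\top\varepsilon\ge\mu d/2.\tag{A.4}$$

By (2), Lemma 6 applies to $Z=X^\top\varepsilon/\sqrt{1+\delta}$. It gives

$$\tilde E\,(Xa)^\top\varepsilon\le\sqrt{1+\delta}\,\big(Td/2+2d+\sqrt{2dL}\big).\tag{A.5}$$

Suppose first that $\delta=0$. Then $v=Xa$, so (A.4) and (A.5) give $\mu\le T+4+\sqrt{8L/d}$. Thus $L\ge dx^2/8$, and the Bayes error is at most $\sum_{d\ge1}e^{-dx^2/8}$. This sum is at most $2e^{-x^2/8}$ whenever the latter is below one. Part (a) follows for $\delta=0$.

For general $\delta$, we first count neighbors. Fix $S_0\in\mathcal F$, and let $N_d$ be the number of $S_1\in\mathcal F$ with $|S_0\triangle S_1|=d$. Apply the case just proved to the design $I_p$ and the signal strength $\mu_0=T+7.5$. The corresponding means $\mu_0\mathbf 1_{S_1}$ can be identified with error at most $1/2$. Each of their distributions has Kullback–Leibler divergence $\mu_0^2d/2$ from $N(\mu_0\mathbf 1_{S_0},I_p)$. Fano's inequality gives $\log N_d\le\mu_0^2d+2\log2$, and so

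$$\log(2^dN_d)\le d(T+8)^2.$$

Given $S$, the vector $v-Xa$ is determined by $S'$ and the signs in $a$. It therefore lies in a fixed set of at most $\exp\{d(T+8)^2\}$ vectors. With $\Sigma=X_V^\top X_V$,

$$\|v-Xa\|^2=a_V^\top(\Sigma^{-1}-2I+\Sigma)a_V\le\frac{\delta^2d}{1-\delta}\le2\delta^2d.$$

The noise $\varepsilon$ is independent of $S$. For $t>0$, Jensen's inequality and a sum over this set give

$$t\,\tilde E(v-Xa)^\top\varepsilon\le L+d(T+8)^2+t^2\delta^2d.$$

Optimizing over $t$,

$$\tilde E(v-Xa)^\top\varepsilon\le2\delta(T+8)d+2\delta\sqrt{dL}.\tag{A.6}$$

Combining (A.4)–(A.6), we obtain

$$\mu\le\sqrt{1+\delta}\,\big(T+4+\sqrt{8L/d}\big)+4\delta\big(T+8+\sqrt{L/d}\big)\le(1+9\delta)\big(T+4+\sqrt{8L/d}\big).$$

Again $L\ge dx^2/8$, and summing over $d$ completes part (a).

*Part (b).* We use two standard facts [1, Chapter 2]. First, if $F$ is a $\ell$-Lipschitz function of a standard Gaussian vector, then $P(F\le EF-t)\le\exp\{-t^2/(2\ell^2)\}$ for $t\ge0$. Second, the Sudakov–Fernique inequality states that $E\max_kU_k\ge E\max_kV_k$ for Gaussian vectors with equal means and $\operatorname{Var}(U_k-U_l)\ge\operatorname{Var}(V_k-V_l)$ for all $k,l$.

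Restrict the parameter to the finite set $\{\mu\mathbf 1_S:S\in\mathcal F\}$. Let $\gamma$ be the largest probability of correct selection that can be guaranteed on this set. Then $\gamma\ge1-e(\mathcal F,\mu)$, and $\gamma>0$.

This finite problem has a minimax rule that is Bayes for a least favorable prior $\pi$. The means $\mu X\mathbf 1_S$ are distinct, so the rule almost surely selects the unique maximizer of the posterior. It succeeds with probability at least $\gamma$ at every $S$. In particular, every $\pi(S)$ is positive.

Fix an exchange $(S,S')$ of size $d$; its law need not be related to $\pi$. For $S_0,S_1\in\mathcal F$, put

$$c(S_0,S_1)=\frac\mu2\|X(\mathbf 1_{S_1}-\mathbf 1_{S_0})\|^2+\frac1\mu\log\frac{\pi(S_0)}{\pi(S_1)}.$$

For each possible value $S_0$ of $S$, define

$$M_{S_0}(\varepsilon)=\max_{S_1\in\mathcal F:\ |S_0\triangle S_1|=d}\big\{\varepsilon^\top X(\mathbf 1_{S_1}-\mathbf 1_{S_0})-c(S_0,S_1)\big\}.$$

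Correct selection at $S_0$ implies $M_{S_0}\le0$, so this event has probability at least $\gamma$. The function $M_{S_0}$ is $\sqrt{(1+\delta)d}$-Lipschitz. Hence

$$EM_{S_0}\le\sqrt{2(1+\delta)d\log(1/\gamma)}.\tag{A.7}$$

By (2) and the Sudakov–Fernique inequality, $EM_{S_0}$ does not increase when $X^\top\varepsilon$ is replaced by $\sqrt{1-\delta}\,Z$ with $Z\sim N(0,I_p)$. After changing the signs of $Z_i$ for $i\in S_0$, the variable $Z^\top(\mathbf 1_{S_1}-\mathbf 1_{S_0})$ becomes $\sum_{i\in S_0\triangle S_1}Z_i$. Couple $Z$ with the conditional law of $\Delta$ given $S=S_0$ as in Theorem 1, and bound the maximum below by its term at $S_1=S_0\triangle\Delta$. This gives

$$EM_{S_0}\ge\sqrt{1-\delta}\,\{W(\Delta\mid S=S_0)-5d\}-E\{c(S,S')\mid S=S_0\}.\tag{A.8}$$

Now average (A.7) and (A.8) over the law of $S$. Exchangeability gives $E\log\pi(S)=E\log\pi(S')$, so $Ec(S,S')\le(1+\delta)\mu d/2$. Multiply by $2/d$, use $d\ge1$, and take the supremum over exchanges. We obtain

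$$\sqrt{1-\delta}\,(T-10)\le(1+\delta)\mu+\sqrt{8(1+\delta)\log(1/\gamma)}.$$

The hypothesis implies $\mu\le T$. Since $1-\delta\le\sqrt{(1-\delta)/(1+\delta)}\le1$, it follows that

$$\sqrt{8\log(1/\gamma)}\ge(1-\delta)T-10-(1+\delta/2)\mu\ge(1-2\delta)T-10-\mu\ge x.$$

Thus $\gamma\le e^{-x^2/8}$. □

### Proof of Theorem 3

We compute one candidate for each signal level and compare the candidates on small independent parts of the data. The parts are obtained by the usual Gaussian randomization [18].

Put $t_0=6/(\eta^2\sqrt\alpha)$, $t_j=(1+\eta)^jt_0$, and $\eta_j=\eta/\{j(j+1)\}$. Choose $K\ge1$ with $t_K\ge T(\mathcal F_J)$. Since $\sum_j\eta_j\le\eta$, we can generate from $Y$ independent vectors

$$Y^{(0)}\sim N(\sqrt{1-\eta}\,X\beta,I_n),\qquad Y^{(j)}\sim N(\sqrt{\eta_j}\,X\beta,I_n),\quad1\le j\le K.$$

Let $x=\sqrt{8\log(4/\alpha)}$, and note that $4+x\le t_0$. For $1\le j\le K$, take the largest $\mathcal F_w$ with $T(\mathcal F_w)\le t_j$. Apply its minimax selector at signal strength $(1+9\delta)(t_j+4+x)$ to $Y^{(0)}$, and call the result $\hat S_j$. If there is no such family, let $\hat S_j$ be any fixed member of $\mathcal F_J$.

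A comparison at level $j$ between distinct $S,S'\in\mathcal F_J$ is made as follows. Label them so that $D=S\setminus S'$ is nonempty. Let $b$ be the least squares estimate on $S\cup S'$ computed from $Y^{(j)}/\sqrt{\eta_j}$. Keep $S$ if $\|b_D\|>t_j\sqrt{|D|}/2$, and keep $S'$ otherwise.

Suppose that one of the two sets is the true support, and that the nonzero coefficients are at least $t_j$ in absolute value. Then $b$ is unbiased with covariance at most $2I/\eta_j$. A wrong decision requires $\|b_D-\beta_D\|^2\ge t_j^2|D|/4$. By Markov's inequality, this has probability at most $8/(\eta_jt_j^2)$.

Start with $\hat S_K$. For $j=K-1,\dots,1$, compare the current set with $\hat S_j$ at level $j$ if they differ. Let $\hat S$ be the last set kept. The two sets compared at level $j$ are independent of $Y^{(j)}$.

Let $\beta\in\mathcal B(\mathcal F_w,\mu_w)$, and let $k\ge1$ be the smallest index with $t_k\ge T(\mathcal F_w)$. Then $t_k\le(1+\eta)\{T(\mathcal F_w)+t_0\}$. Since $(1+\eta)\sqrt{1-\eta}\ge1$,

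$$\sqrt{1-\eta}\,\mu_w\ge(1+9\delta)(t_k+4+x).$$

By Theorem 2(a), $\hat S_k$ is the true support with probability at least $1-\alpha/2$. It is then returned unless it loses a comparison at some level $j\le k$. The probability of such a loss is at most

$$\frac8{\eta t_0^2}\sum_{j\ge1}\frac{j(j+1)}{(1+\eta)^{2j}}\le\frac{16}{\eta^4t_0^2}<\frac\alpha2.$$

Here we used $\sum_jj(j+1)z^j=2z/(1-z)^3$ and $1-(1+\eta)^{-2}\ge\eta$. □

### Proof of Theorem 4

*Lower bound.* We apply (8) to three exchanges of size two. Each is a uniformly chosen directed edge of a regular undirected graph of supports, so it is exchangeable. Write $\ell_i=\ell_-$ for $i\in S$ and $\ell_i=\ell_+$ for $i\notin S$.

First, let $S$ have exactly one variable in each group, and move the variable of a random group to another position in that group. A given old variable is in $\Delta$ with probability $1/J$. A given new variable, or a given admissible pair, is in $\Delta$ with probability $1/\{J(m-1)\}$. Take

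$$\ell_-=\min\{\log J,\ \tfrac12\log(J(m-1))\},\qquad\ell_+=\log(J(m-1))-\ell_-.$$

Then $T(\mathcal F_{w,r})\ge G(\log J,\log(m-1))\ge T_1-O(1)$.

Second, for $w\ge1$, let $S$ have one variable in each of $J-w$ groups. Move a random member of $S$ to a random position in the $w$ empty groups. The two choices are independent, so we may take $\ell_-=\log(J-w)$ and $\ell_+=\log(wm)$. This gives $T_2-O(1)$.

Third, for $r\ge1$, fix one variable in each group and choose $r$ more from the other $p-J$ variables. Move one of these $r$ variables to a random unused position. We may take $\ell_-=\log r$ and $\ell_+=\log(p-J-r)\ge\log(p/4)$. This gives $T_3-O(1)$.

*Upper bound.* Fix any exchange of size $d$. Call the smallest element of a nonempty set $S\cap A_j$ its leader, and likewise for $S'$. We classify the elements of $\Delta$ as follows.

1. If $S\cap A_j$ and $S'\cap A_j$ are nonempty and disjoint, their two leaders form a swap.
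2. If exactly one of the two sets is empty, the leader of the other is of the second kind.
3. All the remaining elements of $\Delta$ are of the third kind.

This classification is symmetric in $S$ and $S'$. Let $n_1$ be the expected number of swaps. By exchangeability, the expected numbers of removed and added elements of the second kind have a common value $n_2$. Define $n_3$ in the same way for the third kind. Then $d=2(n_1+n_2+n_3)$. Also $n_2=0$ if $w=0$, and $n_3=0$ if $r=0$.

A removed element of the third kind lies either outside all the groups or in a group containing at least two members of $S$. There are at most $2r$ such members. Given $S$, we therefore have the following description costs.

| Item | Cost |
|---|---|
| Removed member of a swap | $\log J$ |
| Both members of a swap | $\log J+\log m$ |
| Removed element of the second kind | $\log J$ |
| Added element of the second kind | $\log(wm)$ |
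| Removed element of the third kind | $\log(2r)$ |
| Added element of the third kind | $\log p$ |

Given $\lambda$, put an element of the second or third kind into $U$ when its cost is at most $\lambda$. For each swap, include neither member, the removed member, or both, according to the smallest of $2\lambda$, $\log J+\lambda$, and $\log J+\log m$.

Encode $U$ as a list of items, using six tags for the rows of the table and a seventh to end the list. Then $H(U\mid S)$ is at most the expected total cost plus $(d+1)\log7$, and the latter is at most $4d$. Since also $\Psi(\lambda)\le\lambda d$, the tags add at most $\min(\lambda d,4d)$ to our bound on $\Psi(\lambda)$. By (6) and (9),

$$W(\Delta\mid S)\le n_1T_1+n_2T_2+n_3\big(T_3+\sqrt{2\log2}\big)+\sqrt8\,d.$$

Multiplying by $2/d$ completes the proof. □

### Proof of Theorem 5

Each member of $\mathcal M_{N,q}$ has exactly $N$ cells and uses every level of every factor once. Thus every exchange has size $2t$ for some $t\le N$. Once the $t$ removed cells are known, the added cells are determined by $q-1$ permutations of $t$ objects.

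*Upper bound.* Put $x=\log(eN/t)$ and $y=(q-1)\log t$. Then $H(S\setminus S'\mid S)\le tx$ and $H(\Delta\mid S)\le t(x+y)$. Taking $U$ to be $\emptyset$, $S\setminus S'$, or $\Delta$ gives

$$W(\Delta\mid S)\le t\,G(x,y).$$

Note that $x+y/(q-1)=\log(eN)$. If $x\le y$, the Cauchy–Schwarz inequality gives $G(x,y)\le\sqrt{2q\log(eN)}$. If $x>y$, then $x+y\le2(q-1)\log(eN)/q$. The same bound follows, because $4(q-1)\le q^2$. Hence

$$T(\mathcal M_{N,q})\le\sqrt{2q\log N}+\sqrt{2q}.$$

*Lower bound.* Let $t=\lceil N^{1-1/q}\rceil\ge2$. Take $(S,S')$ uniform among the ordered pairs with $|S\setminus S'|=t$. Given $S$, the removed cells form a uniform $t$-subset of $S$. The added cells are given by $q-1$ uniform permutations, conditioned to reproduce no removed cell. The conditioning event has probability at least $1/3$, since it occurs whenever the first permutation is a derangement.

Any $j$ specified cells of $S$ are all removed with probability at most $(t/N)^j$. Given the removed set, any $k\ge1$ specified new cells are all added with probability at most

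$$3\{(t-k)!/t!\}^{q-1}\le3(e/t)^{(q-1)k}.$$

Thus (8) applies with

$$\ell_-=\log(N/t),\qquad\ell_+=\{(q-1)\log(t/e)-\log3\}_+.$$

It follows that

$$T(\mathcal M_{N,q})\ge\sqrt{2\ell_-}+\sqrt{2\ell_+}\ge\{1+(q-1)\}\sqrt{\frac{2\log N}q}-O(\sqrt q)=\sqrt{2q\log N}-O(\sqrt q).$$

This completes the proof. □
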